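\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{hyperref}

\DeclareMathOperator{\softmax}{softmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\raf}{\varphi_{\textup{RAF}}}
\newcommand{\Sraf}{\mathcal S_{\textup{RAF}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{The High Word Sensitivity of Attention Layers: \\ A Short Proof via Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
One word can decide the meaning of a long text, and a language model has to be able to react to it. Bombari and Mondelli quantified this ability through the \emph{word sensitivity} (WS), and proved that a $\softmax$ attention layer with random weights has WS of at least constant order on any normalized input. We give a one-page proof of their theorem, under the same hypotheses and with the same probability guarantee. Our perturbation has two orthogonal parts. The first is a signed sum of the normalized queries, and it draws attention to the modified word. The second is orthogonal to the tokens, so that along it the change in the output is exactly a multiple of one column of the attention matrix. The only tools are linearity of expectation and Markov's inequality. The argument also gives the explicit lower bound $1/12$, and it covers contexts of $n$ words as soon as the embedding dimension exceeds a constant times $n\log^2 n$.
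\end{abstract}

\section{Introduction}

Transformers \cite{vaswani17} are built from attention layers, and a basic task for theory is to identify what these layers can do that fully connected ones cannot. Bombari and Mondelli \cite{BM24} gave one answer in the setting of random weights. They represent a text by $n$ word embeddings in $\R^d$, and measure the largest relative change in the output of a layer that can be caused by perturbing one of them. This \emph{word sensitivity} (WS) is $\mathcal O(1/\sqrt n)$ for a fully connected layer. Their main theorem \cite[Theorem 3]{BM24} states that it is $\Omega(1)$ for \emph{random attention features} (RAF), provided that $d/\log^4 d=\Omega(n)$.

The mechanism is easy to describe: the perturbed word attracts the attention of many other words, and is therefore copied into many rows of the output. The proof in \cite{BM24}, however, passes through five lemmas. It aligns a vector with the tokens, splits it into two candidates, transports both through the random weights, shows that the $\softmax$ saturates for both, and deduces that one of them must succeed. This leads us to ask:

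\begin{center}
\textit{Can the high word sensitivity of attention be read off directly from a single perturbation?}
\end{center}

We show that it can.
\begin{itemize}
    \item Theorem \ref{thm:main} recovers the main theorem of \cite{BM24} in full, including its stronger form in which the position of the perturbed word is arbitrary. The complete proof is Appendix \ref{app:proof}. It uses no result from \cite{BM24}, no random matrix estimate, and no tail bound other than Markov's inequality.
    \item The same proof gives explicit constants. It also relaxes the condition on the dimension to $d\geq Cn\log^2 n$ (Remark \ref{rem:range}), and it provides one perturbation that works at every position (Remark \ref{rem:universal}).
\end{itemize}

\section{Related work}\label{sec:rel}

\paragraph{Random attention features.}
Attention layers with random weights were studied in \cite{fu23} with a ReLU activation, and in \cite{BM24} with the $\softmax$. The latter is the closest work to ours, and it contains the only earlier proof of the theorem that we know of. We keep its strategy of making a constant fraction of the words attend to the perturbed one, and its bound on the norm of the unperturbed output. Two more ingredients have precursors there. The probabilistic method is used in \cite[Lemma D.1]{BM24} to align a vector with many tokens, and a direction orthogonal to the tokens is used in \cite[Lemma D.2]{BM24} to create the two candidates. The differences are discussed in Section \ref{sec:raf}.

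\paragraph{Sensitivity of attention.}
For a fixed soft-attention transformer, the effect of one symbol on the output at the last position is $\mathcal O(1/n)$ as the input grows \cite{hahn20}; here the dimension grows together with $n$. The Lipschitz constant of self-attention is analyzed in \cite{kim21,castin24}. In particular, \cite{castin24} observe that the Jacobian has norm of order $\sqrt n$ when one token holds the attention of a constant fraction of the others. Our last step is a non-infinitesimal version of this observation. We also use the standard fact that moving one key multiplies its unnormalized attention weight by an exponential factor and leaves the other unnormalized weights unchanged; see \cite{zhu26} for a recent application.

\paragraph{Signed sums of vectors.}
The use of a signed sum to obtain large inner products with given unit vectors goes back to Bang's solution of the plank problem \cite{bang51}. Lemma \ref{lemma:signs} takes the signs at random. Its proof combines two textbook devices \cite{AS16}: the second moment computation from vector balancing, and the averaging of a gain minus a penalty.

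\section{Preliminaries}

We work with the model of \cite{BM24}. A sample is a deterministic matrix $X=[x_1,\dots,x_n]^\top\in\R^{n\times d}$, whose rows are called tokens. We write $\norm{\cdot}_2$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, $e_1,\dots,e_n$ for the canonical basis of $\R^n$, and $[n]=\{1,\dots,n\}$. Logarithms are natural, asymptotic statements refer to sufficiently large $d$, and $c,C>0$ do not depend on $n$, $d$ or $X$. The only requirement on the sample is the following.

\begin{assumption}[Normalized tokens]\label{ass:d}
All the rows of $X$ have Euclidean norm $\sqrt d$.
\end{assumption}

\paragraph{Random Attention Features (RAF).}
Let $W\in\R^{d\times d}$ have i.i.d.\ $\mathcal N(0,1/d)$ entries. The attention scores and the RAF map are
\begin{equation}\label{eq:raf}
    s(X)=\softmax\left(\frac{XWX^\top}{\sqrt d}\right),\qquad \raf(X)=s(X)X,
\end{equation}
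with the $\softmax$ acting on each row. We call $q_j:=W^\top x_j/\sqrt d$ the $j$-th \emph{query}. The $(j,k)$ entry of the argument of the $\softmax$ is $q_j^\top x_k$, so
\begin{equation}\label{eq:recip}
    \frac{1}{[s(X)]_{ji}}=\sum_{k=1}^n e^{q_j^\top(x_k-x_i)}.
\end{equation}
Under Assumption \ref{ass:d}, each query has law $\mathcal N(0,I_d/d)$. Different queries may be dependent, and we never use their joint law.

\paragraph{Word sensitivity (WS).}
Adding $\Delta\in\R^d$ to the $i$-th token produces the sample $X^i(\Delta):=X+e_i\Delta^\top$. The word sensitivity of the RAF map is
\begin{equation}\label{eq:ws}
    \Sraf(X)=\sup_{i\in[n],\ \norm{\Delta}_2\leq\sqrt d}\frac{\norm{\raf(X^i(\Delta))-\raf(X)}_F}{\norm{\raf(X)}_F},
\end{equation}
where a positive number divided by zero is read as $+\infty$.

\section{High WS from a single perturbation}\label{sec:raf}

We prove the following non-asymptotic statement.

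\begin{theorem}\label{thm:main}
Let $X\in\R^{n\times d}$ satisfy Assumption \ref{ass:d}, with $d\geq 2n$. With probability at least
\begin{equation}\label{eq:prob}
    1-9n^3\exp\left(-\tfrac18\sqrt{d/n}\right)
\end{equation}
over $W$, for every $i\in[n]$ there is $\Delta\in\R^d$ such that $\norm{\Delta}_2=\sqrt d$ and
\begin{equation}\label{eq:main}
    \norm{\raf(X^i(\Delta))-\raf(X)}_F\geq\frac{\sqrt{nd}}{12}\geq\frac{\norm{\raf(X)}_F}{12}.
\end{equation}
In particular, if $d/\log^4 d=\Omega(n)$, then $\Sraf(X)\geq 1/12$ with probability at least $1-\exp(-c\log^2 d)$.
\end{theorem}

The last sentence is \cite[Theorem 3]{BM24} with an explicit constant; in that regime, $d\geq 2n$ holds automatically for large $d$. We have not optimized the constants. We first describe the four steps, and give every detail in Appendix \ref{app:proof}.

\paragraph{Proof sketch.} Set $t=\frac18\sqrt{d/n}$.

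\emph{\underline{Step 1}: Fix the weights.} By Markov's inequality, with high probability all the queries have norm at least $1/2$ and all the attention scores are at least $e^{-t}$ (Lemma \ref{lemma:markov}). Nothing else about $W$ is needed.

\emph{\underline{Step 2}: Choose the perturbation.} A random signed sum of the normalized queries yields a unit vector $u$ whose inner product with a constant fraction of them is $\Omega(1/\sqrt n)$ (Lemma \ref{lemma:signs}). We take $\Delta=\sqrt{d/2}\,(u+v)$, where the unit vector $v$ is orthogonal to these queries and to all the tokens.

\emph{\underline{Step 3}: Attract the attention with $u$.} In a constant fraction of the rows, the unnormalized weight of the $i$-th word grows by a factor of at least $e^t$. Its score in those rows becomes at least $1/2$.

\emph{\underline{Step 4}: Read the output along $v$.} Only the perturbed word has a component along $v$. In this direction, the change in the output is therefore $\sqrt{d/2}$ times the $i$-th column of the new attention matrix, and this column has norm $\Omega(\sqrt n)$. \qed

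\paragraph{Comparison with the original proof.}
Two changes account for the simplification. First, we fix $W$ and then align with the queries, whereas \cite{BM24} align a vector $\delta$ with the tokens and then multiply it by $W^\top$. This removes the transport step \cite[Lemma D.3]{BM24}, with its estimates on $x_j^\top WW^\top\delta$ and on the operator norm of $W$. Second, we use the orthogonal direction to measure the output. The unperturbed output vanishes in this direction, so there is no need to build two candidates and compare them \cite[Lemmas D.2 and D.5]{BM24}. The unperturbed words vanish in it too, so there is no error term to control. A single score of at least $1/2$ thus replaces the $o(1/\sqrt d)$ approximation of a whole row of scores in \cite[Lemma D.4]{BM24}.

\begin{remark}\label{rem:range}
If $n\geq2$ and $d\geq 1024\,n\log^2 n$, then $t\geq 4\log n$, and the failure probability in \eqref{eq:prob} is at most $9e^{-t/4}\leq 9/n$. Hence, the WS is high in a wider range than $d/\log^4 d=\Omega(n)$.
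\end{remark}

\begin{remark}\label{rem:universal}
If $n\geq16$ and $d>2n$, the same $\Delta$ can be used for all $i\in[n]$. It suffices to run Step 2 in Appendix \ref{app:proof} with all the $n$ queries, and then to remove $i$ from the resulting set $J$. This leaves at least $n/8-1\geq n/16$ indices, and Steps 3 and 4 are unchanged.
\end{remark}

\section{Conclusions}

The perturbed word acts both as a key and as a value, and assigning these two roles to orthogonal directions reduces the high WS of attention to a short computation. The argument applies to any weight matrix, random or trained, for which the queries have norm at least $1/2$ and the scores are at least $\exp(-\frac18\sqrt{d/n})$. It needs a direction orthogonal to the tokens and the queries, so it does not address contexts that are longer than the embedding dimension.

\newpage
\appendix

\section{Proofs for random attention features}\label{app:proof}

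Throughout, $X$ satisfies Assumption \ref{ass:d}. Lemma \ref{lemma:markov} gives the two properties of the weights that we need, Lemma \ref{lemma:signs} gives the direction $u$, and the proof of Theorem \ref{thm:main} follows them.

\begin{lemma}\label{lemma:markov}
For all $i,j\in[n]$ and $t>0$,
\begin{equation}
    \PP\left(\norm{q_j}_2<\tfrac12\right)\leq e^{-d/4},\qquad \PP\left([s(X)]_{ji}<e^{-t}\right)\leq 8n\,e^{-t}.
\end{equation}
\end{lemma}
\begin{proof}
Recall that $q_j\sim\mathcal N(0,I_d/d)$. A standard Gaussian $g$ has $\E\,e^{-3g^2/2}=1/2$, so $\E\,e^{-3d\norm{q_j}_2^2/2}=2^{-d}$. By Markov's inequality, the first probability is at most $e^{3d/8}\,2^{-d}\leq e^{-d/4}$.

Each exponent in \eqref{eq:recip} is a centered Gaussian with variance $\norm{x_k-x_i}_2^2/d\leq4$. Thus $1/[s(X)]_{ji}$ has mean at most $e^2n\leq 8n$, and Markov's inequality gives the second bound.
\end{proof}

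\begin{lemma}\label{lemma:signs}
The span of any $m\geq1$ unit vectors $a_1,\dots,a_m$ contains a unit vector $u$ such that $a_j^\top u\geq1/\sqrt{8m}$ for at least $m/8$ indices $j$.
\end{lemma}
\begin{proof}
Take independent uniform signs $\varepsilon_1,\dots,\varepsilon_m$, and set $w=\sum_k\varepsilon_ka_k$ and $J=\{j: a_j^\top w\geq1\}$. Since $a_j^\top w$ equals $\varepsilon_j$ plus an independent symmetric variable, $\PP(j\in J)\geq1/4$. Also $\E\norm{w}_2^2=m$, and so $\E\big[8|J|-\norm{w}_2^2\big]\geq m$. Fix signs for which
\begin{equation}
    8|J|\geq m+\norm{w}_2^2.
\end{equation}
Then $|J|\geq m/8$, which forces $w\neq0$, and $\norm{w}_2^2\leq 8m$. Take $u=w/\norm{w}_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every row of $\raf(X)$ is a convex combination of tokens, so $\norm{\raf(X)}_F\leq\sqrt{nd}$. This is the second inequality in \eqref{eq:main}. The first one is immediate for $n=1$, where $\raf$ is the identity, so let $n\geq2$.

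\emph{Step 1.} Set $t=\frac18\sqrt{d/n}\leq d/4$. By Lemma \ref{lemma:markov} and a union bound, outside an event of probability at most $ne^{-d/4}+8n^3e^{-t}\leq9n^3e^{-t}$, we have
\begin{equation}\label{eq:good}
    \norm{q_j}_2\geq\tfrac12\quad\text{and}\quad[s(X)]_{ji}\geq e^{-t}\qquad\text{for all }i,j\in[n].
\end{equation}
Fix any $W$ satisfying \eqref{eq:good}, and any $i\in[n]$.

\emph{Step 2.} Apply Lemma \ref{lemma:signs} to the vectors $q_j/\norm{q_j}_2$ with $j\neq i$. We obtain a unit vector $u$ in their span and a set $J\subseteq[n]\setminus\{i\}$ with $|J|\geq(n-1)/8\geq n/16$, such that $q_j^\top u\geq1/(2\sqrt{8n})$ for $j\in J$. As $d\geq2n$, there is a unit vector $v$ orthogonal to these $n-1$ queries (hence to $u$) and to the $n$ tokens. Define
\begin{equation}
    \Delta=\sqrt{d/2}\,(u+v).
\end{equation}
Then $\norm{\Delta}_2=\sqrt d$, and $q_j^\top\Delta=\sqrt{d/2}\;q_j^\top u\geq t$ for all $j\in J$.

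\emph{Step 3.} Let $j\in J$. Since $j\neq i$, the perturbation leaves $q_j$ unchanged. Using \eqref{eq:recip} for $X^i(\Delta)$ and for $X$, and then \eqref{eq:good}, we get
\begin{equation}\label{eq:half}
    \frac{1}{[s(X^i(\Delta))]_{ji}}=1+e^{-q_j^\top\Delta}\sum_{k\neq i}e^{q_j^\top(x_k-x_i)}\leq1+\frac{e^{-t}}{[s(X)]_{ji}}\leq2.
\end{equation}

\emph{Step 4.} We have $Xv=0$ and $X^i(\Delta)v=\sqrt{d/2}\,e_i$. By \eqref{eq:raf}, this gives
\begin{equation}
    \big(\raf(X^i(\Delta))-\raf(X)\big)\,v=\sqrt{d/2}\;s(X^i(\Delta))\,e_i.
\end{equation}
As $v$ is a unit vector, \eqref{eq:half} yields
\begin{equation}
    \norm{\raf(X^i(\Delta))-\raf(X)}_F^2\geq\frac d2\sum_{j\in J}[s(X^i(\Delta))]_{ji}^2\geq\frac d2\cdot\frac n{16}\cdot\frac14\geq\frac{nd}{144},
\end{equation}
which proves \eqref{eq:main}.

Finally, suppose that $d/\log^4d\geq c_0n$ for a constant $c_0>0$. Then $t\geq2c\log^2d$ with $c=\sqrt{c_0}/16$. For large $d$, we have $d\geq 2n$ and $9n^3e^{-t}\leq9d^3e^{-2c\log^2d}\leq e^{-c\log^2d}$, which gives the last claim.
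\end{proof}

\end{document}
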